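# Squaring the Hölderian rate: typical convergence of the simultaneous relaxed CQ algorithm at a smooth tangency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a Hölderian error bound with exponent $\tau<1$, the relaxed CQ algorithm for the split feasibility problem is known to converge at the rate $n^{-\tau/(2(1-\tau))}$. We study its simultaneous form, the extrapolated parallel subgradient projection method, with a constant relaxation parameter in $(0,\frac12]$. We assume that the two constraint sets are smooth and touch at one point, with the same order of contact $p$ in all directions, so that $\tau=1/p$. We prove that the known rate is attained but exceptional. For most starting points near the solution, the error is $n^{-\tau/(1-\tau)}$ up to logarithmic factors, from above and from below. In $\mathbb R^d$, $d\ge2$, these points have Lebesgue density one at the solution. In Hilbert spaces, "most" is measured on segments parallel to the common normal. For contact of order two, the rate improves from $n^{-1/2}$ to $n^{-1+o(1)}$, although the algorithm is deterministic and has no memory.

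## 1 Introduction

Let $A$ be a bounded linear operator between real Hilbert spaces $H_1$ and $H_2$. Let $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ be convex and bounded on bounded sets. The split feasibility problem (SFP) of Censor and Elfving [8] asks for a point $x$ with

$$x\in C:=\{c\le0\}\quad\text{and}\quad Ax\in Q:=\{q\le0\}.\tag{1.1}$$

Its solution set $S$ is supposed to be nonempty.

Byrne's CQ algorithm [7] projects onto $C$ and $Q$. Yang [21] replaced these sets by the half-spaces

$$C_n:=\{x: c(x_n)+\langle\xi_n,x-x_n\rangle\le0\},\qquad Q_n:=\{z:q(Ax_n)+\langle\eta_n,z-Ax_n\rangle\le0\},$$

where $\xi_n\in\partial c(x_n)$ and $\eta_n\in\partial q(Ax_n)$. With the dynamic stepsize of López et al. [15], and with $0/0:=0$, the relaxed CQ algorithm reads as follows.

**Algorithm 1.** Given $x_0$ and parameters $\rho_n$ in a compact subset of $(0,2)$, set

$$x_{n+1}:=P_{C_n}\big(x_n-\beta_nA^*(\mathbb I-P_{Q_n})Ax_n\big),\qquad \beta_n:=\frac{\rho_n\|(\mathbb I-P_{Q_n})Ax_n\|^2}{\|A^*(\mathbb I-P_{Q_n})Ax_n\|^2}.$$

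Zhang, Wang, Li and Yang [22, Theorem 3.3] analyzed this algorithm under the assumption that, on each bounded set and for some constant $\kappa$ depending on that set,

$$\mathrm d_S(x)\le\kappa\max\{[c(x)]_+,[q(Ax)]_+\}^{\tau}.\tag{1.2}$$

For $\tau\in(0,1)$ they proved convergence to a solution $x^*$ with

$$\|x_n-x^*\|=O\big(n^{-\frac{\tau}{2(1-\tau)}}\big).\tag{1.3}$$

To treat the two constraints simultaneously, one applies the same gradient step and stepsize rule to the operator $x\mapsto(x,x)$ and the set $C_n\times A^{-1}Q_n$.

**Algorithm 2.** Given $x_0$ and a constant $\rho\in(0,2)$, set

$$g_1:=\frac{[c(x_n)]_+}{\|\xi_n\|^2}\xi_n,\qquad g_2:=\frac{[q(Ax_n)]_+}{\|A^*\eta_n\|^2}A^*\eta_n,\qquad x_{n+1}:=x_n-\rho\,\frac{\|g_1\|^2+\|g_2\|^2}{\|g_1+g_2\|^2}(g_1+g_2).$$

This is the extrapolated parallel method of Pierra [18] and Combettes [9] with equal weights. For $A=\mathbb I$ and exact projections it is an instance of Algorithm 1, and $\rho=\frac12$ then gives Polyak's stepsize for $\mathrm d_C^2+\mathrm d_Q^2$. The argument of [22] yields (1.3) for Algorithm 2 as well.

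Estimates of type (1.3), see also [5], concern the worst starting point. For alternating projections there are cases in which they also give the rate from a generic starting point [16]. For dynamic stepsizes there is evidence of faster typical behavior. Pierra [18] recommended halving the extrapolated step periodically. Chaotic and fast behavior of under-relaxed gradient methods is documented in [12, 20]. He et al. [13] showed that a worst-case orbit of Polyak's method on a quadratic is unstable, and observed a speed-up after it is left. Instability alone, however, gives no convergence rate.

We determine the typical rate of Algorithm 2 for $\rho\le\frac12$ when $C$ and $A^{-1}Q$ are smooth and have contact of order $p$ in all directions. Then $\tau=1/p$ is the best exponent in (1.2), and we show that some orbits attain (1.3). For most starting points near the solution, in the sense of Theorem 3.3, we prove that

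$$\|x_n-x^*\|=n^{-\frac{\tau}{1-\tau}+o(1)},$$

which is the square of (1.3).

The mechanism is as follows. At distance $r$ from $x^*$, the gap between the sets has width of order $r^p$, and a zigzag needs about $r^{-2(p-1)}$ iterations to halve $r$. The relative position of the iterate across the gap evolves under an expanding map. About once in $r^{-(p-1)}$ iterations it falls so close to the middle that the normal components of $g_1$ and $g_2$ nearly cancel. That single step reduces $r$ by a constant factor. The difficulty is to show that such steps keep occurring at the right frequency forever, although each one changes the geometry and folds the distribution of the iterates.

Section 2 collects auxiliary facts. Section 3 contains the main theorem and its proof, and Section 4 gives two applications.

## 2 Preliminaries

We write $\mathbb B(x,r)$ for a closed ball and $|E|$ for the Lebesgue measure of $E\subseteq\mathbb R$. The essential variation of $\varphi$ on $\mathbb R$ is $\operatorname{Var}\varphi$, so the indicator of a bounded interval of positive length has variation $2$. Constants implied by $O$, $\lesssim$ and $\asymp$ depend only on the problem and on $\rho$, unless stated otherwise.

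The following facts are Polyak's lemma [19], a standard form of the Remez inequality [6, Section 5.1], and the coarea formula [2, Theorem 3.40].

**Proposition 2.1.**

(i) *If $0\le b_{n+1}\le b_n(1-\alpha b_n^\mu)$ for all $n$, with $\alpha,\mu>0$, then $\{n^{1/\mu}b_n\}$ is bounded.*

(ii) *If a real polynomial $\pi$ of degree at most $k$ satisfies $|\pi|\le\eta$ on a set $E\subseteq[0,1]$ with $|E|>0$, then $\max_{[0,1]}|\pi|\le(4/|E|)^k\eta$.*

(iii) *Let $\varphi\ge0$ have bounded support and bounded variation. For almost every $z>0$, the set $\{\varphi>z\}$ is, up to a null set, a union of finitely many intervals with disjoint closures. If $N(z)$ is their number, then $\operatorname{Var}\varphi=2\int_0^\infty N(z)\,dz$.*

**Lemma 2.2.** *In Algorithm 2, $g_1+g_2=0$ only if $x_n\in S$. For each $z\in S$,*

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\tfrac12\rho(2-\rho)(\|g_1\|^2+\|g_2\|^2).$$

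*Proof.* The points $x_n-g_1$ and $x_n-g_2$ are the projections of $x_n$ onto $C_n$ and $A^{-1}Q_n$, and both sets contain $z$. Hence $\langle g_i,x_n-z\rangle\ge\|g_i\|^2$, which gives the first assertion. Expanding the square gives a decrease of at least $\rho(2-\rho)(\|g_1\|^2+\|g_2\|^2)^2/\|g_1+g_2\|^2$. Finally, $\|g_1+g_2\|^2\le2(\|g_1\|^2+\|g_2\|^2)$. □

## 3 Convergence rate of the simultaneous relaxed CQ algorithm

Put $f_1:=c$ and $f_2:=q\circ A$, and let $\dim H_1\ge2$. Suppose that $f_1,f_2$ are $C^\infty$ near a point $x^*$ and vanish there. Suppose also that $\nabla f_1(x^*)$ and $-\nabla f_2(x^*)$ are positive multiples of a unit vector $\nu$. Write $x=x^*+t\nu+y$ with $y\perp\nu$. By the implicit function theorem, near $x^*$,

$$C=\{t\le-a_1(y)\},\qquad A^{-1}Q=\{t\ge a_2(y)\},$$

where $a_1,a_2$ are smooth, convex, nonnegative and vanish at $0$. Set $\Delta:=(a_1+a_2)/2$.

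**Definition 3.1.** Let $p\ge2$ be an even integer. The SFP (1.1) has *contact of order $p$* at $x^*$ if the above assumptions hold and $\Delta(y)\asymp\|y\|^p$ near $y=0$.

**Remark 3.2.** (a) Near $x^*$ we have $\max\{f_1,f_2\}\asymp\max\{t+a_1,a_2-t\}\ge\max\{|t|,\Delta\}$. By convexity, contact of order $p$ therefore implies $S=\{x^*\}$ and (1.2) with $\tau=1/p$. Taking $t=0$ shows that no larger exponent is possible.

(b) Conversely, suppose that $f_1,f_2$ are smooth, that each takes a negative value, and that $S=\{x^*\}$. Then both constraints are active, with nonzero and opposite gradients, since otherwise $S$ would have interior points. In this setting (1.2) with $\tau=\frac12$ is equivalent to contact of order $2$.

**Theorem 3.3.** *Suppose that the SFP* (1.1) *has contact of order $p$ at $x^*$. Put $\tau:=1/p$ and $\delta:=1/(80(p+1))$. Let $\{x_n\}$ be generated by Algorithm 2 with $\rho\in(0,\frac12]$.*

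(i) *For every $x_0$, estimate* (1.3) *holds with a constant depending on $x_0$.*

*There exist $\ell_0,\kappa>0$ such that the following hold whenever $0<\ell\le\ell_0$, $y_0\perp\nu$ and $\ell^{4/3}\le\|y_0\|\le\ell$, for the starting points $x_0=x^*+t\nu+y_0$ with $t\in[-\ell,\ell]$.*

(ii) *For at least one $t$, we have $\liminf_n n^{\frac{\tau}{2(1-\tau)}}\|x_n-x^*\|>0$.*

(iii) *For all $t$ outside a set of measure at most $\kappa\ell^{1+\delta}$,*

$$\Big(\frac1{n\log^2n}\Big)^{\frac{\tau}{1-\tau}}\le\|x_n-x^*\|\le\kappa\Big(\frac{\log^2n}{n}\Big)^{\frac{\tau}{1-\tau}}.\tag{3.1}$$

*The upper bound holds for all $n\ge2$, and the lower bound for all sufficiently large $n$.*

*In particular, if $H_1=\mathbb R^d$, then* (3.1) *holds for all but a fraction $O(\ell^\delta)$ of the starting points in $\mathbb B(x^*,\ell)$.*

The proof uses five lemmas and adapts three ideas from ergodic theory. These are the variation inequality of Lasota and Yorke [14], measures carried by curves in fast-slow systems (see [11]), and the removal of neighborhoods of folds with summable measure (see [4]).

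We take $x^*=0$ and write $r:=\|y\|$ and $\lambda:=1-\rho$. We work in a ball $\mathbb B(0,r_*)$, which is invariant by Lemma 2.2. Its radius will be decreased finitely many times.

### 3.1 The return map to the gap

Let $\Phi$ be the homogeneous Taylor term of $\Delta$ of degree $p$, and put $\epsilon=\epsilon(y):=\|\nabla\Phi(y)\|$. Euler's identity gives

$$\Phi\asymp r^p,\qquad \epsilon\asymp r^{p-1},\qquad \Phi/\epsilon\le r/p.$$

Since $0\le a_i\le2\Delta$, the Taylor terms of $a_i$ of degree below $p$ vanish. For $y\ne0$ introduce

$$s:=t+a_1(y),\qquad u:=\frac{s}{\Delta(y)}-1 .$$

Then $C=\{u\le-1\}$ and $A^{-1}Q=\{u\ge1\}$. We call $\{|u|<1\}$ the *gap*. In the gap, $\|x\|=r(1+O(r^2))$.

The function $f_1$ is $s$ times a smooth positive function. Hence, with a smooth map $G$,

$$\frac{f_1\nabla f_1}{\|\nabla f_1\|^2}=s\,\frac{\nu+\nabla a_1}{1+\|\nabla a_1\|^2}+s^2G(x).\tag{3.2}$$

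Let $D$ be the map $x\mapsto x-\rho f_1\nabla f_1/\|\nabla f_1\|^2$, written in the coordinates $(s,y)$. Algorithm 2 applies $D$ when $u\ge1$. Formula (3.2) and the next lemma have symmetric versions for $f_2$, with $a_2-t$, $-\nu$, $a_2$ in place of $s$, $\nu$, $a_1$.

**Lemma 3.4.** *On a fixed neighborhood of $0$, for all $j\ge0$,*

$$D^j(s,y)=\Big(\lambda^js(1+sK_j),\ \ y-\frac{(1-\lambda^j)s\,\nabla a_1}{1+\|\nabla a_1\|^2}+s^2L_j\Big),$$

*where $K_j(s,y)$ and $L_j(s,y)$ are bounded in $C^2$ uniformly in $j$.*

*Proof.* By (3.2), $D(s,y)=(\lambda s+s^2\alpha,\,y+s\beta)$ with smooth $\alpha,\beta$, and $\beta(0,y)=-\rho\nabla a_1/(1+\|\nabla a_1\|^2)$. Let $Z(s,y):=(\lambda s,y)$. Then

$$Z^{-i-1}DZ^i(s,y)=\big(s+\lambda^{i-1}s^2\alpha(\lambda^is,y),\ y+\lambda^is\beta(\lambda^is,y)\big).$$

This map moves a point by $O(\lambda^i|s|)$ and differs from the identity by $O(\lambda^i)$ in $C^4$. Since $\sum\lambda^i<\infty$, the compositions $Z^{-j}D^j$ are defined and bounded in $C^4$ on a common neighborhood. Taylor's formula at $s=0$ gives the assertion. □

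Put

$$\Omega:=\{(u,y):0<r\le r_*,\ \sqrt r\,\epsilon\le|u|<1\},\qquad \chi:=\frac{\epsilon^2}{u^2+\epsilon^2}.$$

Note that $\chi|u|\le\epsilon\lesssim r$ and $\epsilon^2\lesssim\chi$. For a map $F$ on $\Omega$, write $F=\mathcal O(\omega)$ if

$$|u|^ir^k\|\partial_u^i\partial_y^kF\|\lesssim\omega\qquad\text{for } i+k\le2 .$$

Such estimates can be added and multiplied. Each of $|u|$, $r$, $\epsilon$, $\Phi$, $u^2+\epsilon^2$, and each of their fixed real powers, is $\mathcal O$ of itself. With $v:=|u|$, define

$$W:=1-v+\frac{\rho v(1+v^2)}{v^2+\epsilon^2},\qquad Y:=y-\rho\chi\frac{\Phi\nabla\Phi}{\epsilon^2},\qquad\Theta:=\log\frac{W\,\Phi(y)}{\Phi(Y)} .$$

Then $1\lesssim W\lesssim\sqrt\chi/\epsilon$, $W=\mathcal O(W)$ and $\|Y-y\|\le r/4$.

**Lemma 3.5.** *There are maps $\Theta_j$, $Y_j$ on $\Omega$ such that, uniformly in $j\ge0$,*

$$\Theta_j=\Theta+\mathcal O(\sqrt r),\qquad Y_j=Y+\mathcal O(r^{3/2}),\qquad Y_j=y+\mathcal O(r\chi).\tag{3.3}$$

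*An orbit at $(u,y)\in\Omega$ next visits the gap after $j+1$ iterations, where $j$ is the least index with $\lambda^je^{\Theta_j}<2$. The point $(\hat u,\hat y)$ of this visit satisfies*

$$1-\operatorname{sgn}(u)\,\hat u=\lambda^je^{\Theta_j}\asymp1,\qquad\hat y=Y_j.\tag{3.4}$$

*Moreover, $j\lesssim\log(1/r)$ and $\|\hat y\|\ge r/2$. There is a constant $\omega_0\in(0,1)$ such that, if $|u|\le\epsilon$, the norm of the iterate is multiplied by at most $\omega_0$ between the two visits.*

*Proof.* In the gap, $t+a_1=\Delta(1+u)$ and $a_2-t=\Delta(1-u)$. By (3.2) and its symmetric version,

$$g_1+g_2=2\Delta\big[u\nu+\nabla\Phi+\tfrac u2\nabla(a_1-a_2)+\mathcal O(r^p)\big],\qquad \|g_1\|^2+\|g_2\|^2=2\Delta^2\big[1+u^2+\mathcal O(r^p)\big].$$

On $\Omega$ we have $r^p\lesssim r\epsilon\le\sqrt r|u|$, and $\epsilon^2|u|\le\epsilon(u^2+\epsilon^2)$. Therefore

$$\|g_1+g_2\|^2=4\Delta^2(u^2+\epsilon^2)(1+\mathcal O(\sqrt r)).$$

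The next iterate $(t^+,y^+)$ thus satisfies

$$t^+-t=-\rho\Phi\frac{u(1+u^2)}{u^2+\epsilon^2}\big(1+\mathcal O(\sqrt r)\big),\qquad y^+=Y+\mathcal O\big(r\chi(\sqrt r+|u|)\big).$$

In particular, $y^+=Y+\mathcal O(r^{3/2})$ and $y^+=y+\mathcal O(r\chi)$.

By symmetry, let $u=-v<0$. We have $a_1(y^+)-a_1(y)=\mathcal O(\Phi\chi)$. Also $\chi\lesssim\sqrt r\,v/(v^2+\epsilon^2)$, because $\epsilon^2/v\lesssim\sqrt r$. Hence

$$s^+:=t^++a_1(y^+)=\Phi W\big(1+\mathcal O(\sqrt r)\big)>0,\qquad s^+=\mathcal O(r\sqrt\chi).$$

Put $(s_j,Y_j):=D^j(s^+,y^+)$. By Lemma 3.4, $s_j=\lambda^js^+(1+\mathcal O(r))$ and $Y_j-y^+=\mathcal O(r\epsilon\sqrt\chi+r^2\chi)$. The last term is both $\mathcal O(r^2)$ and $\mathcal O(r\chi)$. It follows that $\Delta(Y_j)=\Phi(Y)(1+\mathcal O(\sqrt r))$.

Defining $\Theta_j$ by $\lambda^je^{\Theta_j}=s_j/\Delta(Y_j)$, we obtain (3.3). The algorithm applies $D$ as long as this ratio is at least $2$. At the first index where it is smaller, it is $\gtrsim1$, because $e^{\Theta_0}\gtrsim1$ and $\Theta_j-\Theta_{j-1}=O(\sqrt r)$. This proves (3.4).

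The bounds on $j$ and $\|\hat y\|$ follow from those on $W$ and $Y$. Finally, Euler's identity gives $\|Y\|^2\le r^2-\rho\chi\Phi^2/\epsilon^2$. Since $\Phi/\epsilon\asymp r$, and $\chi\ge\frac12$ when $|u|\le\epsilon$, the last assertion follows. □

By Lemmas 3.4 and 3.5, as $r\to0$ the action of one iteration on $u$ converges, uniformly on compact subsets of $\mathbb R\setminus\{0\}$, to

$$T(u):=\begin{cases}\lambda u-\rho/u,&0<|u|\le1,\\ \lambda u-\rho\operatorname{sgn}u,&|u|\ge1.\end{cases}\tag{3.5}$$

### 3.2 Evolution of curves

Let $w(u):=(1+u^2)^{-1/10}$. A curve $y=\gamma(u)\ne0$, defined over an interval $I\subseteq(-1,1)$, is called *admissible* if its points lie in $\mathbb B(0,r_*)$, $\gamma$ is $C^2$, and

$$\|\gamma'\|\le w\,\|\gamma\|^{9/10},\qquad\|\gamma''\|\le w^2\|\gamma\|^{3/4}.$$

Along such a curve put

$$\Lambda:=\Big|\frac{d\hat u}{du}\Big|,\qquad\psi:=\frac{w(u)}{w(\hat u)\Lambda}.$$

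**Lemma 3.6.** *There are constants $\vartheta\in(0,1)$ and $\kappa_0,h_0>0$ with the following property, provided $r_*$ is small. The domain $I$ of any admissible curve splits into a set of* discarded *points and countably many intervals $B$, called* branches*, such that:*

(i) *for every $R>0$, the discarded points with $\|\gamma(u)\|\le R$ have measure $O(R^{p-1+2\delta})$;*

(ii) *on each branch the curve lies in $\Omega$, the index $j$ is constant, $0<\Lambda\lesssim1/|u|$, and the image under the return map is admissible;*

(iii) *for each interval $J\subseteq I$ and each $h\in[0,h_0]$,*

$$\sum_B\operatorname{Var}\big(\psi\,\mathbf 1_{B\cap J\cap\{|u|>h\}}\big)\le2\vartheta+\kappa_0|J|.$$

*Proof.* For maps on $\Omega$, primes denote derivatives along the curve. By the chain rule,

$$F=\mathcal O(\omega)\quad\Longrightarrow\quad|u|\,\|F'\|+u^2\|F''\|\lesssim\omega\,(1+|u|r^{-1/4}).\tag{3.6}$$

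Fix $\vartheta$ with $\max\{\lambda^{1/10},0.95\}<\vartheta<1$. Let $K$ be a large constant, let $r_*$ be small depending on $K$, and put $\zeta:=K^{-2}+r_*^{1/4}$.

Wherever $|u|\le2K\epsilon$, we have $|u(\log\epsilon)'|\lesssim Kr^{9/10}$, so $|u|/\epsilon$ is strictly increasing in $|u|$. Thus, on each side of $0$, the set $\{|u|<K\epsilon\}$ is an interval at the inner end of that side, possibly empty. We call it a *core*, and the remaining interval the *outer part*. The point $u=0$ is discarded.

*Step 1: the outer part.* In this step the implied constants do not depend on $K$. Let $W_0(v):=1+\rho/v-\lambda v$. Then $W_0\asymp1/v$, and $|W_0'|=\lambda+\rho/v^2$ is at least $1$ and comparable to $W_0/v$. We have $\Theta_j=\log W_0+\mathcal O(\chi+\sqrt r)$. By (3.4) and (3.6), $|u\Theta_j'|+|u^2\Theta_j''|\lesssim1$ and

$$\lambda^je^{\Theta_j}=\lambda^jW_0\,(1+O(\zeta)),\qquad\Lambda=\lambda^j|W_0'|\,(1+O(\zeta))\asymp1/|u|.\tag{3.7}$$

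All $\Theta_j$ are decreasing in $|u|$. So, on each side, the set on which $j$ takes a given value is an interval, and $|u|\asymp\lambda^j$ on it. These intervals are the outer branches.

On the branch $j=0$ we use the identity $1+(W_0-1)^2=(1+v^2)(\lambda^2+\rho^2/v^2)$. Since $\rho\le\lambda$, the last factor is at most $\lambda|W_0'|$. Hence $\psi\le\lambda^{1/10}(1+O(\zeta))\le\vartheta$.

If $W_0\ge2$, then $1\le\rho/v-\lambda v\le(1/v-v)/2$, so $1/v\ge1+\sqrt2$ and

$$|W_0'|=\frac{W_0-1}{v}+2\lambda\ge(1+\sqrt2)(W_0-1)+1\ge\Big(1+\frac{\sqrt2}2\Big)W_0 .$$

By continuity, $|W_0'|\ge1.7\,W_0$ whenever $W_0\ge2-O(\zeta)$. On a branch with $j\ge1$ we have $\lambda^{j-1}W_0\ge2-O(\zeta)$. As $\lambda\ge\frac12$, (3.7) gives $\Lambda\ge1.7-O(\zeta)$, and so $\psi\le2^{1/10}/\Lambda\le\vartheta$.

At the common endpoint of the branches $j$ and $j+1$ we have $\lambda^jW_0=2+O(\zeta)$. The one-sided values of $\Lambda$ there are at least $3.4-O(\zeta)$ and $1.7-O(\zeta)$. Thus the one-sided values of $\psi$ satisfy

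$$\psi_-+\psi_+\le2^{1/10}\Big(\frac1{3.4}+\frac1{1.7}\Big)+O(\zeta)\le\vartheta.\tag{3.8}$$

By (3.3) we may also arrange that $\|\hat y\|\ge\sqrt\vartheta\,r$ on the outer part. We now fix $K$.

*Step 2: a core.* Choose a point of the core, and let $y_c,r_c,\epsilon_c$ be the corresponding values. The slope bound and $|u|\lesssim r$ show that $\|\gamma-y_c\|\lesssim r_c^{19/10}$ on the core. On the part of the core in $\Omega$,

$$W=\frac{\rho v}{v^2+\epsilon^2}\big(1+\mathcal O(\sqrt r)\big).$$

Write $\Pi_y(\chi):=\Phi(Y)/\Phi(y)$. This is a polynomial in $\chi$ of degree at most $p$, with $\Pi_y(0)=1$ and $\Pi_y\asymp1$ on $[0,1]$. Its coefficients are homogeneous of degree $0$ in $y$. Since $u\partial_u\chi=-2\chi(1-\chi)$, we obtain from (3.3) and (3.6) that

$$u\Theta_j'=\Gamma(\chi_c)+O(r^{1/4}),\qquad |u^2\Theta_j''|\lesssim1,\tag{3.9}$$

where

$$\chi_c:=\frac{\epsilon_c^2}{u^2+\epsilon_c^2},\qquad\Gamma(\chi):=2\chi-1+2\chi(1-\chi)\frac{\Pi_{y_c}'(\chi)}{\Pi_{y_c}(\chi)}=O(1).$$

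Discard the points of the core with $|u|\le2\sqrt{r_c}\,\epsilon_c$ or $|\Gamma(\chi_c)|\le r_c^{1/20}$.

The polynomial $\Pi_{y_c}\Gamma$ has degree at most $p+1$ and equals $-1$ at $0$. So the set $\{\chi\in[0,1]:|\Gamma(\chi)|\le r_c^{1/20}\}$ consists of $O(1)$ intervals, and by Proposition 2.1(ii) their total length is $O(r_c^{4\delta})$. The function $|u|/\epsilon_c=\sqrt{1/\chi_c-1}$ is Hölder continuous with exponent $\frac12$ on the relevant range. Hence the discarded set has measure $O(r_c^{p-1+2\delta})$. There are at most two cores, so (i) follows.

What remains of the core consists of $O(1)$ intervals in $\Omega$. On each of them, all the $u\Theta_j'$ have one sign and modulus $\gtrsim r^{1/20}$. Splitting according to $j$ produces $O(\log(1/r_c))$ branches.

*Step 3: admissibility.* On every branch we now have

$$r^{1/20}\lesssim|u|\Lambda\lesssim1,\qquad|\hat u''|\lesssim u^{-2}.\tag{3.10}$$

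By (3.3), (3.6) and $\chi|u|\lesssim r$,

$$\|\hat y'\|\le\|\gamma'\|+O(r/|u|),\qquad\|\hat y''\|\le\|\gamma''\|+O(r/u^2).$$

The image curve $\hat y=\hat\gamma(\hat u)$ therefore satisfies

$$\|\hat\gamma'\|\le w(\hat u)\psi\,r^{9/10}+O(r^{19/20}),$$

$$\|\hat\gamma''\|\le\frac{\|\hat y''\|+\|\hat\gamma'\|\,|\hat u''|}{\Lambda^2}\le w(\hat u)^2\psi^2r^{3/4}+O(r^{4/5}).$$

On the outer part, $\psi\le\vartheta$ and $\|\hat y\|\ge\sqrt\vartheta\,r$. On a core, $\psi\lesssim r^{19/20}$ and $\|\hat y\|\ge r/2$. In both cases $\hat\gamma$ is admissible for small $r_*$. This proves (ii).

*Step 4: variation.* For a subinterval $B'$ of a branch,

$$\operatorname{Var}(\psi\mathbf 1_{B'})\le2\inf_{B'}\psi+2\int_{B'}|\psi'|,\qquad |\psi'|\lesssim1+(u\Lambda)^{-2}.$$

By (3.10), a whole core contributes $O(\epsilon_cr_c^{-1/10}\log(1/r_c))=O(\sqrt{r_*})$. On the outer part, $|\psi'|\lesssim1$ and $\psi\lesssim|u|\asymp\lambda^j$. So the outer pieces inside $[-h_1,h_1]$ contribute $O(h_1)$.

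Choose $h_1$, and then $r_*$, so that these contributions total at most $1$ and the cores lie in $(-h_1/2,h_1/2)$. Put $h_0:=h_1/2$. Then (iii) holds for $J\subseteq[-h_1,h_1]$.

There is $h_2\in(0,h_1/2)$ such that any other interval of length at most $h_2$ meets at most two branches, both outer, by (3.7). For such an interval, (iii) follows from $\psi\le\vartheta$ and (3.8). A longer interval is a union of at most $2|J|/h_2$ short ones, which completes the proof. □

**Lemma 3.7.** *Let $\sigma>0$. After decreasing $r_*$ and $h_0$, there are $N\ge1$ and $\kappa_\sigma>0$ such that the following holds for $0<h\le h_0$. On any admissible curve over an interval of length at least $\sigma$, a set of measure at least $\kappa_\sigma h$ reaches $\{|u|\le h\}$ in fewer than $N$ returns.*

*Proof.* We first show that the preimages of $0$ under the iterates of $T$ are dense. Consider the metric $du/(1+u^2)$. In this metric the derivative of $T$ at $0<|u|<1$ is

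$$\frac{\lambda u^2+\rho}{\lambda^2u^2+\rho^2}\ge\frac1\lambda .$$

For $|u|>1$ it is at least $1$, because

$$\lambda(1+u^2)-1-(\lambda|u|-\rho)^2=\rho(\lambda u^2+2\lambda|u|-1-\rho)\ge\rho(2-4\rho)\ge0 .$$

Suppose that all images of an open interval avoid $0$. Then every $T^n$ is increasing on it, and each orbit visits $(-1,1)$ infinitely often. By monotone convergence, the lengths of the images tend to infinity. This is impossible, since $\mathbb R$ has length $\pi$.

We can therefore fix finitely many compact intervals $J'$, at least one inside each subinterval of $(-1,1)$ of length $\sigma$, with the following property. For some $n=n(J')$, the sets $T^iJ'$ with $i<n$ avoid $0$, and $0$ is interior to $T^nJ'$. Let $N$ exceed all these $n$.

On an admissible curve over $J'$, let $U$ be the $u$-coordinate after $n$ iterations. One iteration is a continuous map on $\mathbb B(0,r_*)\setminus\{0\}$. By (3.5), for small $r_*$ and $h_0$, the range of $U$ contains $[-h_0,h_0]$, and $|u|$ is bounded away from $0$ at the earlier iterates. In particular, the earlier visits to the gap lie in outer parts. By Lemma 3.6(ii), the set $E:=\{|U|\le h\}$ is covered by countably many intervals on which $|U'|$ is bounded in terms of $\sigma$. Since $U(E)=[-h,h]$, the assertion follows. □

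### 3.3 Frequency of long steps

Let $\ell$ and $y_0$ be as in Theorem 3.3, with $2\ell\le r_*$, and let $\mathbb P$ be the uniform distribution of $t$ on $[-\ell,\ell]$. Number the visits of the orbit to the gap by $m=0,1,\dots$, and let $u_m,r_m,\chi_m$ be the corresponding values.

We show below that the points of visit $0$ form admissible curves. Lemma 3.6 is then applied to these curves and to their successive images. Let $\mathcal A_m$ be the event that the orbit is not discarded at visits $0,\dots,m-1$.

**Lemma 3.8.** *There is $\kappa_3>0$ such that, uniformly in $\ell$, $y_0$ and $m$:*

(i) *on $\mathcal A_m$, the variable $u_m$ has density $O(1)$;*

(ii) *the probability of being discarded at visit $m$ with $r_m\le R$ is $O(R^{p-1+2\delta})$;*

(iii) *for all $k\ge0$ and all sufficiently small $h>0$,*

$$\mathbb P\big(\mathcal A_{m+k},\ |u_i|>h\text{ for }m\le i<m+k\big)\lesssim e^{-\kappa_3hk}.$$

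*Proof.* A *family* $\mathcal F$ is a countable collection of admissible curves, each carrying a measure $\varphi(u)w(u)\,du$, where $\varphi\ge0$ is extended by zero to $\mathbb R$. Let $M(\mathcal F)$ be the total mass and $V(\mathcal F):=\sum\operatorname{Var}\varphi$.

We first check that the distribution at visit $0$ is a family $\mathcal F_0$ with $V(\mathcal F_0)\lesssim1$. Put $r=\|y_0\|$. The starting points in the gap form the curve $\gamma\equiv y_0$, with $\varphi=\Delta(y_0)/(2\ell w)$. For the starting points with $u\ge1$ we have $s\le2\ell\le2r^{3/4}$. By Lemma 3.4, after $j$ applications of $D$,

$$y=y_0+O(r^{3/2}),\qquad\log(1+u)=\log\frac{\lambda^js}{\Delta(y_0)}+O(\sqrt r).$$

Both errors keep their bounds under two applications of $s\partial_s$. Hence the points that enter the gap at step $j$ form an interval on which

$$s\asymp\lambda^{-j}\Delta(y_0),\qquad s\frac{du}{ds}\asymp1,\qquad s^2\Big|\frac{d^2u}{ds^2}\Big|\lesssim1 .$$

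Its image is an admissible curve whose density has variation $O(\lambda^{-j}\Delta(y_0)/\ell)$. Since $s\le2\ell$, these bounds sum to $O(1)$. The case $u\le-1$ is symmetric. This also shows that visit $0$ occurs within $O(\log(1/\ell))$ iterations.

Let $\mathcal L_h$ remove the discarded points and the points with $|u|\le h$, and then apply the return map. On the image of a branch, the new density is $\varphi\psi$ composed with the inverse of $u\mapsto\hat u$. By Proposition 2.1(iii), Lemma 3.6(iii) extends from indicators of intervals to all densities:

$$V(\mathcal L_h\mathcal F)\le\vartheta V(\mathcal F)+2\kappa_0M(\mathcal F).$$

The mass does not increase. So, with $\kappa_1:=2\kappa_0/(1-\vartheta)$,

$$V(\mathcal L_h^k\mathcal F)\le\vartheta^kV(\mathcal F)+\kappa_1M(\mathcal F).\tag{3.11}$$

The distribution at visit $m$ on $\mathcal A_m$ is $\mathcal F_m:=\mathcal L_0^m\mathcal F_0$, and (3.11) gives $V(\mathcal F_m)\lesssim1$. Since $\operatorname{ess\,sup}\varphi\le\operatorname{Var}\varphi$, this proves (i). Together with Lemma 3.6(i), it proves (ii).

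Apply Lemma 3.7 with $\sigma:=(1-\vartheta)/(2\kappa_1)$, and put $\kappa_2:=\kappa_\sigma/4$. Decreasing $r_*$ there does not affect $\vartheta$ or $\kappa_0$. Under $\mathcal L_h^N$, a curve with density $\mathbf 1_J$ loses mass at least $\kappa_2h(\int_Jw-\sigma)$. This follows from Lemma 3.7 if $|J|\ge\sigma$, and is trivial otherwise. By Proposition 2.1(iii),

$$M(\mathcal L_h^N\mathcal F)\le(1-\kappa_2h)M(\mathcal F)+\tfrac12\kappa_2h\sigma V(\mathcal F).$$

Set $\mathcal E:=M+\frac{\kappa_2h}{2\kappa_1}V$. Combining the last inequality with (3.11) gives, for small $h$,

$$\mathcal E(\mathcal L_h^N\mathcal F)\le\Big(1-\frac{\kappa_2h}2\Big)M(\mathcal F)+\frac{1+\vartheta}2\cdot\frac{\kappa_2h}{2\kappa_1}V(\mathcal F)\le\Big(1-\frac{\kappa_2h}2\Big)\mathcal E(\mathcal F).$$

The probability in (iii) equals $M(\mathcal L_h^k\mathcal F_m)$, and $\mathcal E(\mathcal F_m)\lesssim1$. This proves (iii). □

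*Proof of Theorem 3.3.* (i) Here we follow [22]. The orbit and its subgradients are bounded. Lemma 2.2 and Remark 3.2(a) give $\|x_{n+1}\|^2\le\|x_n\|^2-\alpha\|x_n\|^{2p}$ for some $\alpha>0$. Proposition 2.1(i) yields (1.3).

(ii) Let $v_*:=\sqrt{\rho/(2-\rho)}$. Then $T(\pm v_*)=\mp v_*$ and $T'(\pm v_*)=3-2\rho\ge2$. Take a short closed interval $J$ centered at $v_*$. By (3.5), for small $r_*$, any path crossing $\{u\in\pm J\}$ has a subpath whose image lies in and crosses $\{u\in\mp J\}$. Nested compact intervals give a value of $t$ for which $|u|\in J$ at every iterate.

For this orbit, (3.3) gives $r_{n+1}\ge r_n-O(r_n^{2p-1})$. Hence $r_n^{-(2p-2)}$ grows at most linearly. This is (ii), since $\tau/(2(1-\tau))=1/(2p-2)$.

(iii) Let $R_k:=2\ell\omega_0^k$, so that $\|x_0\|\le R_0$. Let $h_k$, $k\ge1$, now denote a fixed small multiple of $R_k^{p-1}$, chosen so that $\epsilon\ge h_k$ at all points of the gap with $\|x\|\ge R_k$. Define

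$$m_0:=0,\qquad m_k:=m_{k-1}+\Big\lceil\frac{\log(1/R_k)}{\kappa_3h_k}\Big\rceil .$$

Then $m_k\lesssim R_k^{1-p}\log(1/R_k)$. Let $E_k$ be the event that $\mathcal A_{m_k}$ holds and $|u_m|>h_k$ for all $m_{k-1}\le m<m_k$. By Lemma 3.8(iii), $\sum_k\mathbb P(E_k)\lesssim\sum_kR_k\lesssim\ell$.

Consider an orbit outside $\bigcup_kE_k$. We claim that, on $\mathcal A_{m_k}$, its norm at visit $m_k$ is at most $R_k$. By induction, its norm at visit $m_{k-1}$ is at most $R_{k-1}$. Some visit in the next block has $|u|\le h_k$. Either the norm is already at most $R_k$ at that visit, or $|u|\le\epsilon$ and Lemma 3.5 multiplies the norm by at most $\omega_0$. The claim follows from Lemma 2.2.

If such an orbit is discarded in the $k$-th block, then $r\le R_{k-1}$ at that time. By Lemma 3.8(ii), the total probability of this is

$$\lesssim\sum_{k\ge1}m_kR_{k-1}^{p-1+2\delta}\lesssim\sum_{k\ge1}R_k^{2\delta}\log(1/R_k)\lesssim\ell^\delta .$$

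Thus, with probability $1-O(\ell^\delta)$, the orbit is never discarded and the claim holds for every $k$. We restrict attention to these orbits.

While the norm exceeds $R_k$, each return takes $O(\log(1/R_k))$ iterations. So $\|x_n\|>R_k$ implies $n\lesssim R_k^{1-p}\log^2(1/R_k)$. Choosing $k$ with $R_k<\|x_n\|\le R_{k-1}$, we obtain

$$n\|x_n\|^{p-1}\lesssim\log^2(1/\|x_n\|).$$

Either $\|x_n\|^{p-1}\le1/n$ or $\log(1/\|x_n\|)\le\log n$. In both cases the upper bound in (3.1) follows, since $\tau/(1-\tau)=1/(p-1)$.

For the lower bound, Lemma 3.5 gives $r_{m+1}\ge r_m/2$ and $\log(r_m/r_{m+1})\lesssim\chi_m$. Suppose that $r_0>R$ and $r_m\le R/4$. Considering the visits after the last one with $r_i>R$, $i<m$, we see that

$$\sum_{i<m}\chi_i\mathbf 1_{\{r_i\le R\}}\gtrsim1 .$$

By Lemma 3.8(i), the expectation of the $i$-th term on $\mathcal A_i$ is

$$\lesssim\int_{\mathbb R}\frac{R^{2p-2}}{u^2+R^{2p-2}}\,du\lesssim R^{p-1}.$$

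So this event has probability $O(mR^{p-1})$.

Take $m=2^k$ and $R^{p-1}=2^{-k}k^{-3/2}$. By the Borel–Cantelli lemma, almost every remaining orbit has $r_{2^k}>R/4$ for all large $k$. Visit $2^k$ occurs no earlier than iteration $2^k$. By Lemma 2.2, $\|x_n\|\ge r_{2^k}$ for $2^{k-1}\le n\le2^k$. This gives the lower bound in (3.1).

Finally, let $H_1=\mathbb R^d$. The points with $\|y\|<\ell^{4/3}$ form a fraction $O(\ell^{1/3})$ of $\mathbb B(0,\ell)$. The last assertion of the theorem follows from (iii) and Fubini's theorem. □

**Remark 3.9.** (a) Improved rates in degenerate problems are known for other methods or geometries. The circumcentered-reflection method outperforms alternating projections for certain convex sets tangent to an affine manifold [3]. Interlacing short gradient steps with Polyak steps gives nearly linear convergence under quartic growth [10]. One can also accelerate by projecting onto intersections of half-spaces [17], or, for separable strongly convex functions, by drawing random stepsizes [1]. Theorem 3.3 does not claim that Algorithm 2 is faster than these. It identifies the rate of the classical iteration with one fixed parameter, which the error bound exponent underestimates.

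(b) Assertion (iii) is local, and we do not prove that its exceptional set is null. The restriction comes from the zeros of $\Gamma$ in (3.9), where the return map folds the curves. Such zeros always exist, since $\Gamma(0)=-1$ and $\Gamma(1)=1$.

## 4 Applications

### 4.1 The CQ algorithm for two touching sets

Let $Q_1,Q_2\subseteq\mathbb R^d$ be closed convex sets with smooth boundaries and contact of order $p$. Consider the SFP with

$$Ax=(x,x),\qquad c\equiv-1,\qquad q=\mathrm d_{Q_1\times Q_2}.$$

It satisfies (1.2) with $\tau=1/p$, so [22, Theorem 3.3] gives the rate $n^{-1/(2p-2)}$ for Algorithm 1.

With $\rho_n\equiv\rho$, this iteration is exactly Algorithm 2 for the signed distance functions of $Q_1$ and $Q_2$. These functions are convex, and smooth near the contact point. For $\rho\le\frac12$, Theorem 3.3 therefore gives Algorithm 1 the rate $n^{-1/(p-1)+o(1)}$ from a set of starting points of density one at the solution. The case $\rho=\frac12$ is Polyak's iteration $x\mapsto x-f\nabla f/\|\nabla f\|^2$ for $f=\mathrm d_{Q_1}^2+\mathrm d_{Q_2}^2$.

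**Remark 4.1.** Some restriction on $\rho$ is necessary. For $\rho=1$, an orbit starting outside the gap is a sequence of alternating projections. On the segments of Theorem 3.3, formula (3.2) shows that the first projection changes $y$ by $O(r^{3/2})$ and each later one by $O(r^{2p-1})$. Thus (1.3) is attained by all these starting points, which fill all but a fraction $O(\ell^{p-1})$ of the segment.

### 4.2 Linear inverse problems with a tight norm constraint

Let $A:H_1\to H_2$ be any bounded operator, with $\dim H_1\ge2$. Let $b\in H_2$ and let the noise level $e_0$ satisfy $\mathrm d_{AH_1}(b)<e_0<\|b\|$. Take

$$c(x):=\|x\|^2-t_0^2,\qquad q(z):=\|z-b\|^2-e_0^2,\qquad t_0:=\min\{\|x\|:\|Ax-b\|\le e_0\}.$$

This is a Hilbert-norm analogue of the compressed sensing model in [22, Section 4]. Each constraint has a Slater point and the solution is unique. Also $a_1(y)\ge\|y\|^2/(2t_0)$, so the contact has order $2$. For Algorithm 2 with $\rho\le\frac12$, the worst-case rate is therefore $n^{-1/2}$, while the typical rate in the sense of Theorem 3.3 is $n^{-1+o(1)}$.

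## 5 Conclusion

We determined the worst-case and typical local rates of the simultaneous relaxed CQ algorithm with constant relaxation in $(0,\frac12]$, for smooth constraint sets with contact of order $p$. The worst-case rate is the one given by the Hölderian error bound. The typical rate is its square, up to logarithmic factors. It remains open whether the exceptional set can have positive measure, what happens for $\rho\in(\frac12,1)$, and what the typical rate is when the order of contact depends on the direction.
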